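\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sbw}{\mathrm{sbw}}
\newcommand{\un}{\mathrm{unadj}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{How Far Does No-Harm Covariate Adjustment Extend?\\
Sharp Bounds Beyond Hadamard Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a randomized trial, stable balancing weights on a fixed set of covariates do not increase the asymptotic variance of smooth estimands. We determine how much of this guarantee survives for estimands that are only directionally differentiable, such as the largest of several tied treatment effects. It fails already for three effects, and the failure is not particular to these weights. Any estimator with a root-$n$ limit law that improves on the unadjusted estimator for one smooth estimand, but not for a second nondegenerate one, gives a worse plug-in estimator for the maximum of some three affine combinations of the two. Without a shape condition on the estimand, the loss from adjustment is unbounded. When the directional derivative is convex or concave, we find the exact worst-case ratio of adjusted to unadjusted asymptotic mean squared error at a fixed distribution, over all numbers of effects and covariates. The ratio is an explicit three-parameter supremum. We prove that it lies between $1.15$ and $1.25$; numerically it is about $1.151$. For the same estimands we find the exact worst case for two-sided error probabilities below one half, and we show that the sharp mean squared error ratio along local alternatives is $2$.
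\end{abstract}

\section{Introduction}

We ask how large a class of estimands can be covered by a guarantee that covariate adjustment does no harm, and how much can be lost outside that class.

Such guarantees are a main argument for adjustment in randomized trials. For the average treatment effect, a suitable regression adjustment is asymptotically at least as precise as the difference in means, even if the regression model is wrong (Tsiatis et al., 2008; Lin, 2013). Irish, Zubizarreta, and Luedtke (2026) obtain a much broader statement. They compute one set of stable balancing weights (SBWs; Zubizarreta, 2015) and plug the weighted arm-specific distributions into the estimand. Under regularity conditions, this does not increase the asymptotic variance of any Hadamard differentiable functional. Lou et al.\ (2026) prove related guarantees for empirical likelihood weights.

Once a weighted data set exists, it can be used for any summary, including those that are not Hadamard differentiable. Examples are the effect on the endpoint that responds best, the effect in the subgroup that responds worst, and bounds on partially identified effects. These are maxima or minima of smooth estimands. They lose differentiability at ties, and ties occur whenever the treatment does nothing. Their plug-in estimators still have limit laws (Shapiro, 1991; D\"umbgen, 1993; Fang and Santos, 2019). Adjustment weakly improves every linear combination of the underlying effects, so one might expect it to improve their maximum too.

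Existing efficiency theory does not settle this. Regular estimators do not exist at such points (Hirano and Porter, 2012). Song (2014) shows, for a class that includes maxima, that an efficient plug-in estimator becomes locally asymptotically minimax after an additive correction tailored to the estimand. Our question concerns uncorrected plug-in estimators, which are what a single weighted data set provides.

Known Gaussian comparison inequalities answer part of the question. Reducing the covariance of a centered normal vector increases the probability of a convex set if the set is symmetric (Anderson, 1955), has its Gaussian barycenter at the origin (Milman, Nakamura, and Tsuji, 2026, Lemma 1.13), or has probability above one half (Fogarty, 2026). Fogarty's inequality, like Jensen's, controls overestimation of a maximum. Underestimation can become worse, because the noise removed by adjustment was pushing negative errors toward zero. The problem is to find how far the second effect can outweigh the first.

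We establish four results.
\begin{enumerate}
\item An estimator with a root-$n$ limit law that gains for one smooth estimand, and not for a second nondegenerate one, must lose for a maximum of three smooth estimands (Theorem~\ref{thm:impossible}). At a fixed distribution, SBWs never lose for a maximum of two.
\item For convex or concave directional derivatives, we find the smallest dimension-free constant bounding the ratio of adjusted to unadjusted asymptotic risk at a fixed distribution, for every loss $|x|^p$ with $p\ge1$ (Theorem~\ref{thm:risk}). Without the shape condition, the ratio of mean squared errors is unbounded.
\item In the same setting, we find the largest possible increase in a two-sided error probability that is initially below one half (Theorem~\ref{thm:tail}).
\item For the same estimands, the sharp mean squared error ratio along local alternatives is $2$, and the ratio of the worst local risks is at most $5/4$ (Theorem~\ref{thm:local}).
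\end{enumerate}

\section{Setup}

\subsection{Sample and estimands}

We observe $n$ independent copies of $(X,A,Y)$. Here $X\in\R^q$ holds baseline covariates, the assignment $A\in\{0,1\}$ is independent of $X$, and $Y$ holds one or more outcomes. Write $P_a$ for the law of $(X,Y)$ in arm $a$. The SBWs in an arm are the nonnegative, mean-one weights of least variance that reproduce the pooled mean of $X$.

Let $\theta=\Theta(P_0,P_1)\in\R^d$ be a vector of estimands, with unadjusted and SBW plug-in estimators $\widehat\theta^{\un}$ and $\widehat\theta^{\sbw}$. The numbers $d$ and $q$ are fixed as $n\to\infty$. We call $\theta$ \emph{smooth} if
\begin{equation}\label{eq:limits}
\sqrt n(\widehat\theta^{\sbw}-\theta)\rightsquigarrow G,
\qquad
\sqrt n(\widehat\theta^{\un}-\theta)\rightsquigarrow G+W,
\end{equation}
where $G$ and $W$ are independent centered normal vectors, possibly singular. This restates the multivariate versions of Theorems 1 and 2 of Irish et al.\ (2026). Our upper bounds use only \eqref{eq:limits}, so they also apply to other adjustments with a normal limit and a reduced covariance matrix.

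The target is $\psi=g(\theta)$, where $g$ is Hadamard directionally differentiable at $\theta$. That is, there is a continuous function $f$ such that
\[
\{g(\theta+t_ny_n)-g(\theta)\}/t_n\to f(y)
\qquad\text{whenever }t_n\downarrow0\text{ and }y_n\to y.
\]
The derivative $f$ is positively homogeneous but need not be linear. Table~\ref{tab:estimands} gives examples. By the directional delta method (Fang and Santos, 2019, Theorem 2.1), the $\sqrt n$-scaled errors of $g(\widehat\theta^{\sbw})$ and $g(\widehat\theta^{\un})$ converge in law to $f(G)$ and $f(G+W)$. We define the asymptotic mean squared errors as the second moments of these limits:
\[
\mathcal R_{\sbw}=\E f(G)^2,\qquad \mathcal R_{\un}=\E f(G+W)^2 .
\]
For linear $f$ they are the usual asymptotic variances.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Estimand} & $g(\theta)$ & \textbf{Derivative at $\theta=0$}\\
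\midrule
Largest effect & $\max_j\theta_j$ & convex\\
Smallest effect & $\min_j\theta_j$ & concave\\
Largest absolute effect & $\max_j|\theta_j|$ & convex and nonnegative\\
Benefit shared by two endpoints & $\max\{0,\min(\theta_1,\theta_2)\}$ & neither convex nor concave\\
\bottomrule
\end{tabular}
\caption{Directionally differentiable summaries of several treatment effects.}
\label{tab:estimands}
\end{table}

Throughout, $Z$ is a standard normal variable with distribution function $\Phi$ and density $\phi$. We write $\bar\Phi=1-\Phi$, $z_\beta=\Phi^{-1}(1-\beta)$, $x_+=\max(x,0)$, and $x_-=(-x)_+$.

\subsection{Illustration of the problem}\label{sec:illustration}

Let $X$ and $U$ be independent and uniform on $\{-1/2,1/2\}$. Assign treatment by a fair coin and give it no effect. Take three endpoints,
\[
Y=(5U,\;4U+X,\;4U-X),
\]
and let $\theta$ be their average treatment effects. Table~\ref{tab:illustration} shows the result of balancing $X$. Two effects are estimated more precisely and the other is unchanged. Yet the asymptotic mean squared error for the largest effect rises by about $6\%$.

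\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & $\theta_1$ & $\theta_2$ & $\theta_3$ & $\max_j\theta_j$\\
\midrule
\textbf{Unadjusted} & $25$ & $17$ & $17$ & $19+1/\pi\approx19.32$\\
\textbf{Adjusted} & $25$ & $16$ & $16$ & $20.5$\\
\bottomrule
\end{tabular}
\caption{Exact asymptotic mean squared errors in the three-endpoint trial.}
\label{tab:illustration}
\end{table}

Now take $Y=(U+tX,\,U-tX)$ with $t>0$, and estimate the shared benefit $\max\{0,\min(\theta_1,\theta_2)\}$. Then $\mathcal R_{\sbw}=1/2$ for every $t$, while $\mathcal R_{\un}\to0$ as $t\to\infty$. Directional differentiability alone therefore gives no bound on $\mathcal R_{\sbw}/\mathcal R_{\un}$, even with two endpoints and one binary covariate. Both calculations are in Appendix~\ref{app:examples}.

\section{Construction of least favorable trials}

All our examples come from one family, which realizes every pair of limits in \eqref{eq:limits}.

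\begin{proposition}[Trials with prescribed limits]\label{prop:realize}
Let the coordinates of the vectors $U$ and $X$ be independent and uniform on $\{-1/2,1/2\}$, and let $A$ be an independent fair coin. Set $Y=BU+\Gamma X$ for fixed matrices $B$ and $\Gamma$, and let $\theta=0$ be the vector of average treatment effects. Then \eqref{eq:limits} holds with $G=B\xi$ and $W=\Gamma V$, where $\xi$ and $V$ are independent standard normal vectors.
\end{proposition}

The regression of $Y$ on $X$ is linear in these trials, so SBWs are semiparametrically efficient for $\theta$ in the model that assumes only randomization. Any other efficient adjustment would incur the same losses.

The worst cases have two groups of endpoints. Fix $b\ge1$ and $r,c\ge0$. For $m\ge2$, put $\kappa_m=\sqrt{2\log m}$ and
\begin{equation}\label{eq:design}
Y_j=U_0+cX_j/\kappa_m,\qquad Y_{m+j}=bU_0+rU_j/\kappa_m,\qquad j=1,\dots,m.
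\end{equation}
Let $\psi$ be the largest of the $2m$ effects. It is standard that the maximum of $m$ independent standard normal variables, divided by $\kappa_m$, tends to $1$ in $L^p$ for every finite $p$. As $m\to\infty$, the adjusted and unadjusted limiting errors therefore converge in $L^p$ to
\begin{equation}\label{eq:pair}
S^*=\max(Z,\;bZ+r)\qquad\text{and}\qquad T^*=\max(Z+c,\;bZ+r),
\end{equation}
respectively. The first group has the smaller slope, so it determines the error when $Z$ is low. Chance imbalance lifts this group by $c$, and adjustment takes the lift away. We show next that no other configuration is worse.

\section{Theoretical properties beyond Hadamard differentiability}

\subsection{Harm cannot be avoided by changing the estimator}

The first result places no normality, linearity, or regularity condition on the competing estimator. It may be based on any weights, including weights that use the outcomes.

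\begin{theorem}[A gain forces a loss]\label{thm:impossible}
Let $\theta\in\R^2$ be smooth, with true value $\theta^0$ and unadjusted limit $N=(N_1,N_2)$, where $\Var N_1>0$. Let $\widetilde\theta$ be any estimator such that $\sqrt n(\widetilde\theta-\theta^0)\rightsquigarrow\Lambda$ and
\[
\E\Lambda_1^2\ge\E N_1^2,\qquad \E\Lambda_2^2<\E N_2^2 .
\]
Then there are $k_1,k_2,k_3\in\R^2$ such that, for $g(y)=\max_{j\le3}k_j^\top(y-\theta^0)$, the estimator $g(\widetilde\theta)$ has strictly larger asymptotic mean squared error than $g(\widehat\theta^{\un})$.

In contrast, $\mathcal R_{\sbw}\le\mathcal R_{\un}$ for the maximum of any two jointly smooth estimands.
\end{theorem}

The condition on the first coordinate asks for one estimand on which the method gains nothing. For SBWs, $\Cov(W)$ has rank at most $q$ (Irish et al., 2026, Appendix F.4). Hence any $q+1$ of their estimands with a nonsingular unadjusted covariance have a linear combination that qualifies. For a general regular estimator, it suffices that some bounded endpoint with positive within-arm variance is independent of $X$ given $A$. The difference in means is efficient for that endpoint, and the convolution theorem gives the condition (van der Vaart, 1998, Theorem 25.20).

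\subsection{Sharp bounds for convex and concave derivatives}

For $p\ge1$, define
\begin{equation}\label{eq:constant}
C_p=\sup_{b\ge1,\;r\ge0,\;c\ge0}\;
\frac{\E|\max(Z,\;bZ+r)|^p}{\E|\max(Z+c,\;bZ+r)|^p}.
\end{equation}

\begin{theorem}[Sharp risk comparison]\label{thm:risk}
Suppose that \eqref{eq:limits} holds and that the derivative $f$ is convex or concave. Then, for every $p\ge1$,
\begin{equation}\label{eq:main}
\E|f(G)|^p\le C_p\,\E|f(G+W)|^p .
\end{equation}
In particular $\mathcal R_{\sbw}\le C_2\mathcal R_{\un}$, where $1.15<C_2\le1.25$.

No constant smaller than $C_p$ is valid for all $d$ and $q$. This is so even when $\psi$ is the largest of $d$ average treatment effects, the covariates are binary, the outcomes are bounded, and the treatment has no effect.

Inequality \eqref{eq:main} also holds when $W$ is any mean-zero random vector independent of $G$.
\end{theorem}

For $p=2$, the ratio in \eqref{eq:constant} has a closed form, given in Appendix~\ref{app:constant}. A coarse numerical maximization gives $C_2\approx1.151$, near $(b,r,c)=(1.31,0.26,0.45)$. We have not certified this decimal value, and no proof uses it.

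In outline, the proof writes both errors as increasing functions of one normal variable. The first function is convex by the inequality of Ehrhard (1983); Paouris and Valettas (2018) use the same consequence to study lower tails. The further observation is that a convex, positively homogeneous function can be negative only if there is a direction along which it increases at a uniform rate. Independent noise preserves that direction, which bounds the slope of the second function from below. Two replacements then reduce the pair to \eqref{eq:pair}.

The last assertion of the theorem reaches beyond trials. Whenever the convolution theorem applies, the plug-in of an efficient estimator is within the factor $C_p$ of the plug-in of any regular estimator whose limit has mean zero, for convex or concave $f$.

Inequality \eqref{eq:main} also extends to centered Gaussian $G$ and $W$ in a separable Banach space. There, a continuous, convex, positively homogeneous $f$ is the supremum of countably many linear functionals of uniformly bounded norm. Apply the theorem to the first $m$ of them and use dominated convergence.

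Theorem~\ref{thm:risk} identifies the uniform variance reduction that restores the original guarantee.

\begin{corollary}[The margin needed for no harm]\label{cor:margin}
Under \eqref{eq:limits}, if $C_2\Cov(G)\preceq\Cov(G+W)$, then $\mathcal R_{\sbw}\le\mathcal R_{\un}$ for every convex or concave derivative. No smaller constant has this property for all $d$ and $q$.
\end{corollary}

We next compare the probabilities of exceeding a fixed error bound. For $0<\alpha<1/2$, put
\[
\mathcal A(\alpha)=\sup_{0<\beta<\alpha}
\Big\{\beta+\bar\Phi\Big(\frac{z_\beta+z_{\alpha-\beta}}2\Big)\Big\}.
\]

\begin{theorem}[Sharp comparison of two-sided error probabilities]\label{thm:tail}
Suppose that \eqref{eq:limits} holds and that $f$ is convex or concave. For $t>0$ and $0<\alpha<1/2$,
\[
P\{|f(G+W)|>t\}\le\alpha
\quad\Longrightarrow\quad
P\{|f(G)|>t\}\le\mathcal A(\alpha).
\]
For every such $\alpha$, the trials \eqref{eq:design} come arbitrarily close to the bound.
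\end{theorem}

Numerically, $\mathcal A(0.05)\approx0.061$. So an error bound that the unadjusted estimator meets with limiting probability $95\%$ is met by the adjusted estimator with limiting probability about $93.9\%$ or more. The upper tail is handled by the inequality of Fogarty (2026). Theorem~\ref{thm:tail} adds the lower tail and the exact trade-off between the two.

\subsection{Near ties}

Now let the true value be $\theta_n$, where $\sqrt n(\theta_n-\theta)\to h$. Suppose that \eqref{eq:limits} holds with the estimators centered at $\theta_n$, and with limits that do not depend on $h$. By the directional delta method, the asymptotic mean squared errors for $g(\theta_n)$ are
\[
\mathcal R_{\sbw}(h)=\E\{f(h+G)-f(h)\}^2,\qquad
\mathcal R_{\un}(h)=\E\{f(h+G+W)-f(h)\}^2 .
\]
Both are continuous in $h$, so the losses above persist for small $h$. Other values of $h$ allow larger losses.

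\begin{theorem}[Local alternatives]\label{thm:local}
If $f$ is convex or concave, then
\[
\mathcal R_{\sbw}(h)\le2\,\mathcal R_{\un}(h)\ \text{ for all }h\in\R^d,
\qquad
\sup_{h\in\R^d}\mathcal R_{\sbw}(h)\le\tfrac54\sup_{h\in\R^d}\mathcal R_{\un}(h).
\]
The constant $2$ is the smallest that is valid for all $d$ and $q$, even for the largest of $d$ average treatment effects.
\end{theorem}

\section{Discussion}

The guarantee of Irish et al.\ (2026) does not extend to all directionally differentiable estimands, or even to maxima of three effects. Under the conditions of Theorem~\ref{thm:impossible}, a different adjustment cannot repair it. For maxima and minima, however, a weaker guarantee holds however many endpoints and covariates there are. At a fixed distribution the asymptotic mean squared error rises by at most the factor $C_2$. For nested maxima and minima there is no such factor.

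Three questions remain open here. First, our least favorable trials use many endpoints and covariates, and we do not know the best constants for fixed $d$ or $q$. Second, we do not claim that $5/4$ is the best constant in Theorem~\ref{thm:local}. Third, our results compare estimation errors and do not supply confidence intervals. The ordinary bootstrap is generally inconsistent at these points (D\"umbgen, 1993; Fang and Santos, 2019), and the effect of adjustment on the length of valid intervals needs a separate analysis.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

D\"umbgen, L. (1993). On nondifferentiable functions and the bootstrap. \emph{Probab. Theory Related Fields} 95, 125--140.

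Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.} 86, 377--412.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.

Irish, K., Zubizarreta, J., and Luedtke, A. (2026). Simple covariate adjustment for many estimands using stable balancing weights. arXiv:2609.01638.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Ann. Appl. Stat.} 7, 295--318.

Lou, Z., Shao, J., Qian, Y., Wang, T., Yi, Y., Du, Y., and Ye, T. (2026). Shape-preserving covariate adjustment via empirical likelihood in randomized experiments. arXiv:2608.19423.

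Milman, E., Nakamura, S., and Tsuji, H. (2026). Gaussian inequalities with different covariance matrices: the heterovariant Gaussian Brunn--Minkowski inequality. arXiv:2610.13596.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46, 1441--1454.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Ann. Oper. Res.} 30, 169--186.

Song, K. (2014). Local asymptotic minimax estimation of nonregular parameters with translation-scale equivariant maps. \emph{J. Multivariate Anal.} 125, 136--158.

Tsiatis, A. A., Davidian, M., Zhang, M., and Lu, X. (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: A principled yet flexible approach. \emph{Stat. Med.} 27, 4658--4677.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110, 910--922.\par}

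\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{\LARGE Appendices}

\section{Details of the examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
Let $\bar X_a$ and $\widehat\Sigma_a$ be the empirical mean and covariance of $X$ in arm $a$, and let $\bar X$ be the pooled mean. Without the sign constraint, the least-variance balancing weights are
\[
w_i=1-(X_i-\bar X_a)^\top\widehat\Sigma_a^{-1}(\bar X_a-\bar X).
\]
Here $X$ is bounded, $\widehat\Sigma_a\to I/4$ in probability, and $\bar X_a-\bar X=O_P(n^{-1/2})$. With probability tending to one, these weights are therefore positive and equal the SBWs.

The weighted means of $X$ agree in the two arms. The weighted mean of $U$ in arm $a$ is $\bar U_a+o_P(n^{-1/2})$, because the empirical covariance of $U$ and $X$ tends to zero. Thus
\[
\widehat\theta^{\sbw}=B(\bar U_1-\bar U_0)+o_P(n^{-1/2}),\qquad
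\widehat\theta^{\un}=B(\bar U_1-\bar U_0)+\Gamma(\bar X_1-\bar X_0).
\]
Each coordinate of $(U,X)$ has variance $1/4$, so $\sqrt n(\bar U_1-\bar U_0,\bar X_1-\bar X_0)$ has a standard normal limit.
\end{proof}

For the first trial of Section~\ref{sec:illustration}, the adjusted limiting error is $\max(5Z,4Z)$, with second moment $(25+16)/2$. The unadjusted one is $4Z+\max(Z,|V|)$, where $V$ is an independent standard normal variable. Gaussian integration by parts gives $\E\{Z\max(Z,|V|)\}=P(Z>|V|)=1/4$. In polar coordinates,
\[
\E\{\max(Z,|V|)\}^2=1+\E[Z^2-V^2;\,Z>|V|]
=1+\frac1\pi\int_{-\pi/4}^{\pi/4}\cos2\omega\,d\omega=1+\frac1\pi .
\]
The total is $16+2+1+1/\pi$.

For the second trial, the limiting errors are $Z_+$ and $(Z-t|V|)_+$. The second moment of the latter is positive and tends to zero by dominated convergence.

\section{Bounds on the constant}\label{app:constant}

Let $S^*$ and $T^*$ be as in \eqref{eq:pair}. Taking $c=0$ shows that $C_p\ge1$. Since $Z\le S^*\le T^*$ and $Z$ is symmetric, $\E|S^*|^p\le2\E(S^*_+)^p\le2\E|T^*|^p$. Hence $C_p\le2$.

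\begin{lemma}\label{lem:constant}
$1.15<C_2\le1.25$.
\end{lemma}

\begin{proof}
Put
\[
\mu_1(s)=\E(Z-s)_+=\phi(s)-s\bar\Phi(s),\qquad
\mu_2(s)=\E(Z-s)_+^2=(1+s^2)\bar\Phi(s)-s\phi(s).
\]
For $\delta=b-1>0$, set $s_0=-r/\delta$ and $s_1=(c-r)/\delta$. Then $S^*=Z+\delta(Z-s_0)_+$ and $T^*=Z+c+\delta(Z-s_1)_+$, so
\begin{align*}
\E(S^*)^2&=1+2\delta\bar\Phi(s_0)+\delta^2\mu_2(s_0),\\
\E(T^*)^2&=1+c^2+2\delta\bar\Phi(s_1)+2c\delta\mu_1(s_1)+\delta^2\mu_2(s_1).
\end{align*}
At $(b,r,c)=(1.3,0.24,0.42)$ we have $s_0=-0.8$ and $s_1=0.6$. The first moment displayed then exceeds $1.6100$ and the second is below $1.3991$. Their ratio exceeds $1.15$.

For the upper bound, $T^*-Z$ is a nondecreasing function of $Z$ that is at least $c$. Hence $\E(T^*)^2\ge1+c^2$. Where $S^*\ne T^*$, we have $Z\le S^*\le T^*=Z+c$. Consequently
\[
\E(S^*)^2-\E(T^*)^2\le\E\{Z^2-(Z+c)^2\}_+=2c\,\mu_1(c/2).
\]
It remains to show that $2c\,\mu_1(c/2)\le(1+c^2)/4$. For $c\ge1$, the inequality $4u(z-u)_+\le z_+^2$ with $u=c/2$ bounds the left side by $1/2$, which suffices. For $c\le1$, use $\mu_1(0)\le0.4$, $\mu_1'(0)=-1/2$, and $\mu_1''=\phi\le0.4$ to obtain
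\[
2c\,\mu_1(c/2)\le0.8c-0.5c^2+0.1c^3\le0.8c-0.4c^2\le(1+c^2)/4 .
\]
The last step holds because $0.65c^2-0.8c+0.25$ has negative discriminant.
\end{proof}

\section{Theoretical results}

\subsection{Overview}\label{app:overview}

We use three standard facts about the standard Gaussian measure $\gamma$ and a vector $\xi\sim\gamma$.

\emph{Ehrhard's inequality} (Ehrhard, 1983). For closed convex sets $D_0,D_1$ with measures in $(0,1)$, and for $0<\lambda<1$,
\[
\Phi^{-1}\{\gamma(\lambda D_0+(1-\lambda)D_1)\}
\ge\lambda\Phi^{-1}\{\gamma(D_0)\}+(1-\lambda)\Phi^{-1}\{\gamma(D_1)\}.
\]

\emph{Gaussian isoperimetry} (Borell, 1975). If $F$ is $1$-Lipschitz and $u\ge0$, then
\[
P\{F(\xi)\le s+u\}\ge\Phi\big(\Phi^{-1}[P\{F(\xi)\le s\}]+u\big).
\]

\emph{The Neyman--Pearson bound.} If $W$ is independent of $\xi$, $\|v\|=1$, $u\ge0$, and $D$ is a Borel set, then
\begin{equation}\label{eq:np}
P\{(\xi+uv,W)\in D\}\ge\Phi\big(\Phi^{-1}[P\{(\xi,W)\in D\}]-u\big).
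\end{equation}
Indeed, the likelihood ratio of the shift increases with $v^\top\xi$. Among sets of given probability, the left side is therefore smallest for a set $\{v^\top\xi\le x\}$.

In Theorems~\ref{thm:risk}, \ref{thm:tail}, and \ref{thm:local} we may replace $f$ by $-f$, so we take $f$ convex. Being positively homogeneous, it has the form $f(y)=\max_{k\in K}k^\top y$ for a compact convex set $K$. Write
\[
G=M\xi,\qquad S=f(G),\qquad T=f(G+W).
\]
Until Lemma~\ref{lem:fogarty}, $W$ may be any mean-zero vector independent of $\xi$. Jensen's inequality, applied conditionally on $G$, gives
\begin{equation}\label{eq:jensen}
\E H(S)\le\E H(T)\qquad\text{for every convex nondecreasing }H\ge0 .
\end{equation}

Let $v$ be the point of least norm in $M^\top K$. If $v=0$, then $S\ge0$, and \eqref{eq:jensen} gives $\E|S|^p\le\E|T|^p$. If $v\ne0$, we rescale $f$ so that $\|v\|=1$. The least-norm property then gives $k^\top Mv\ge1$ for all $k\in K$. Hence
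\begin{equation}\label{eq:direction}
S\ge v^\top\xi,\qquad f(y+uMv)\ge f(y)+u\quad\text{for all }y\in\R^d,\ u\ge0 .
\end{equation}

\subsection{Quantile functions on the normal scale}

Define
\[
R(x)=\inf\{s:P(S\le s)\ge\Phi(x)\},\qquad Q(x)=\inf\{s:P(T\le s)\ge\Phi(x)\}.
\]
Then $R(Z)$ has the law of $S$, and $Q(Z)$ has the law of $T$.

\begin{lemma}[Shape of the quantile functions]\label{lem:shape}
Suppose that $\|v\|=1$. For all $s\in\R$ and $u\ge0$,
\begin{equation}\label{eq:spread}
P(T\le s-u)\ge\Phi\big(\Phi^{-1}\{P(T\le s)\}-u\big).
\end{equation}
The function $Q(x)-x$ is nondecreasing. The function $\rho(x)=R(x)-x$ is nondecreasing, nonnegative, and convex.
\end{lemma}

\begin{proof}
By \eqref{eq:direction}, the event $f\{M(\xi+uv)+W\}\le s$ implies $T\le s-u$. So \eqref{eq:np} gives \eqref{eq:spread}. Taking $s=Q(x)$ yields $Q(x-u)\le Q(x)-u$. The case $W=0$ gives the same statement for $R$. Since $S\ge v^\top\xi$, we also have $R(x)\ge x$.

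For convexity, let $D_s=\{y:f(My)\le s\}$. These sets are closed and convex, each lies in a half-space, and
\[
\lambda D_s+(1-\lambda)D_{s'}\subseteq D_{\lambda s+(1-\lambda)s'}.
\]
Ehrhard's inequality with $s=R(x)$ and $s'=R(x')$ gives
\[
P\{S\le\lambda R(x)+(1-\lambda)R(x')\}\ge\Phi\{\lambda x+(1-\lambda)x'\}.
\]
Thus $R$ is convex, and so is $\rho$.
\end{proof}

\subsection{Reduction to three parameters}

\begin{lemma}[Reduction]\label{lem:reduction}
Suppose that $\|v\|=1$. Then $\E|S|^p\le C_p\E|T|^p$ for every $p\ge1$.
\end{lemma}

\begin{proof}
Assume that $\E|T|^p<\infty$, as otherwise there is nothing to prove. By Lemma~\ref{lem:shape}, $R$ is continuous and has a unique zero $x_0\le0$. Also $x_1=\inf\{x:Q(x)>0\}$ is finite, and
\begin{equation}\label{eq:away}
Q(x)\le x-x_1\ \text{ for }x<x_1,\qquad Q(x)\ge x-x_1\ \text{ for }x>x_1 .
\end{equation}
Put
\[
c=-\min(x_0,x_1)\ge0,\qquad s=\inf\{x\ge x_0:\rho(x)\ge c\}\in[x_0,\infty].
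\]
Since $\rho(x_0)=-x_0\le c$, we have $\rho(s)=c$ whenever $s$ is finite. Define
\[
\widetilde Q(x)=\max\{x+c,R(x)\}=
\begin{cases}x+c,&x<s,\\ R(x),&x\ge s.\end{cases}
\]

\medskip\noindent\textbf{Step 1: Replacing $Q$ by $\widetilde Q$.}
We show that
\begin{equation}\label{eq:step1}
\E|\widetilde Q(Z)|^p\le\E|Q(Z)|^p .
\end{equation}
First let $x<s$. If $x_1\le x_0$, then $c=-x_1$, and \eqref{eq:away} gives $|x+c|\le|Q(x)|$. If $x_1>x_0$, then $c=-x_0$ and $s=x_0$, so $Q(x)\le x-x_1<x+c<0$. In both cases $|\widetilde Q(x)|\le|Q(x)|$.

This proves \eqref{eq:step1} if $s=\infty$. Otherwise put $u=\{Q(s)_+\}^p$. The function $H(y)=\{(y_+)^p-u\}_+$ is convex and nondecreasing, and $R\ge0$ on $[s,\infty)$. By \eqref{eq:jensen},
\begin{align*}
\E[\,|R(Z)|^p;\,Z\ge s]
&\le u\bar\Phi(s)+\E H(S)\\
&\le u\bar\Phi(s)+\E H(T)
=\E[\{Q(Z)_+\}^p;\,Z\ge s].
\end{align*}
The equality holds because $Q$ is nondecreasing. Adding the two ranges gives \eqref{eq:step1}.

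\medskip\noindent\textbf{Step 2: Replacing $R$ by two lines.}
Choose a line $\ell(x)=b(x-x_0)$ as follows.
\begin{itemize}
\item If $x_0<s<\infty$, take the line through $(x_0,0)$ and $(s,R(s))$.
\item If $s=x_0$, take a supporting line of $R$ at $x_0$.
\item If $s=\infty$, the convex function $\rho$ is bounded above on $\R$ and hence constant. Take $\ell=R$.
\end{itemize}
All difference quotients of $R$ are at least one, so $b\ge1$. The intercept $r=-bx_0$ is nonnegative. By convexity, $\ell\ge R$ between $x_0$ and $s$, and $\ell\le R$ elsewhere.

Moreover, $\ell(x)\le x+c$ for $x<s$ and $\ell(x)\ge x+c$ for $x\ge s$. For finite $s$ this follows from $\ell(s)=s+c$ and $b\ge1$. For $s=\infty$ it follows from $\rho<c$.

Let $R^*(x)=\max\{x,\ell(x)\}$ and $Q^*(x)=\max\{x+c,\ell(x)\}$. Using also $R(x)\ge x$, we obtain
\[
\begin{array}{lll}
x<x_0: & R^*\le R\le0, & Q^*=\widetilde Q;\\[2pt]
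x_0\le x<s: & R^*\ge R\ge0, & Q^*=\widetilde Q;\\[2pt]
x\ge s: & 0\le R^*=Q^*\le R=\widetilde Q. &
\end{array}
\]
At every $x$, therefore,
\[
|R|^p-|\widetilde Q|^p\le|R^*|^p-|Q^*|^p
\qquad\text{and}\qquad |Q^*|^p\le|\widetilde Q|^p .
\]

\medskip\noindent\textbf{Step 3: Conclusion.}
The pair $(R^*(Z),Q^*(Z))$ has the form \eqref{eq:pair}. By \eqref{eq:constant}, and because $C_p\ge1$,
\[
\E|R(Z)|^p-\E|\widetilde Q(Z)|^p
\le(C_p-1)\E|Q^*(Z)|^p\le(C_p-1)\E|\widetilde Q(Z)|^p .
\]
Rearranging and applying \eqref{eq:step1} completes the proof.
\end{proof}

\subsection{The upper tail}

The next lemma is a case of the comparison of Fogarty (2026). We include a short proof, based like his on Ehrhard's inequality, for the case we need.

\begin{lemma}[Fogarty]\label{lem:fogarty}
Let $W$ be centered normal and let $t>0$. If $P(T\le t)>1/2$, then $P(S\le t)\ge P(T\le t)$.
\end{lemma}

\begin{proof}
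Suppose first that $G$ is nonsingular. The closed convex set $D=\{f\le t\}$ contains a neighborhood of the origin, and we may assume that $D\ne\R^d$. Then $J(w)=\Phi^{-1}\{P(G+w\in D)\}$ is finite, and it is concave by Ehrhard's inequality. So $J(w)\le J(0)+a^\top w$ for some $a$, and
\[
\tfrac12<P(T\le t)\le\E\,\Phi\{J(0)+a^\top W\}
=\Phi\Big(\frac{J(0)}{\sqrt{1+\Var(a^\top W)}}\Big).
\]
This forces $J(0)>0$. The right side is then at most $\Phi\{J(0)\}=P(S\le t)$.

In general, fix $t'>t$ and add an independent $N(0,\epsilon I)$ vector to $G$. For small $\epsilon$ the first case applies at level $t'$. Letting $\epsilon\downarrow0$ gives $P(S\le t')\ge P(T<t')\ge P(T\le t)$ by the portmanteau theorem. Now let $t'\downarrow t$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Let $\mathcal F$ be the set of maxima of three linear functions on $\R^2$, with repetitions allowed. Suppose, for a contradiction, that
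\begin{equation}\label{eq:noharm}
\E F(\Lambda)^2\le\E F(N)^2\qquad\text{for all }F\in\mathcal F .
\end{equation}
The choice $F(y)=y_1$ gives $\E\Lambda_1^2=\E N_1^2$. In particular $\E\|\Lambda\|^2<\infty$.

For $F\in\mathcal F$ and $\epsilon>0$, both functions $y\mapsto\pm y_1+\epsilon F(y)$ belong to $\mathcal F$. Insert them in \eqref{eq:noharm}, cancel the equal terms, divide by $\epsilon$, and let $\epsilon\downarrow0$. The two signs together give
\begin{equation}\label{eq:orth}
\E\{\Lambda_1F(\Lambda)\}=\E\{N_1F(N)\}.
\end{equation}

We claim that \eqref{eq:orth} holds for every continuous positively homogeneous $F$. Take $m\ge5$ equally spaced unit vectors $u_j$. Consider the function that is linear on each sector between consecutive vectors, equals one at $u_j$, and vanishes at the other $u_i$. It equals
\[
\{\min(\ell,\ell')\}_+=\ell_++\ell'_+-\max(\ell,\ell',0),
\]
where the linear functions $\ell$ and $\ell'$ equal one at $u_j$ and vanish at $u_{j-1}$ and $u_{j+1}$, respectively. It therefore lies in the linear span of $\mathcal F$, and so does the sectorwise linear interpolant of $F$. As $m\to\infty$ these interpolants converge to $F$ uniformly on the unit circle. Both $\Lambda$ and $N$ have finite second moments, so the claim follows.

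Apply it to $F(y)=y_1y_2^2/(y_1^2+\epsilon y_2^2)$, with $F(0)=0$. As $\epsilon\downarrow0$, monotone convergence gives
\[
\E[\Lambda_2^2;\,\Lambda_1\ne0]=\E[N_2^2;\,N_1\ne0]=\E N_2^2 .
\]
This contradicts $\E\Lambda_2^2<\E N_2^2$.

For the last assertion, the derivative is linear unless the two estimands are tied. At a tie, use $\max(y_1,y_2)^2+\max(-y_1,-y_2)^2=y_1^2+y_2^2$. By symmetry of centered normal laws, each asymptotic mean squared error is the average of the two coordinate variances. Adjustment increases neither variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Inequality \eqref{eq:main} was shown for $v=0$ in Appendix~\ref{app:overview} and for $v\ne0$ in Lemma~\ref{lem:reduction}. Neither argument requires $W$ to be normal. Lemma~\ref{lem:constant} gives the bounds on $C_2$. By Proposition~\ref{prop:realize} and the $L^p$ convergence to \eqref{eq:pair}, every ratio in \eqref{eq:constant} is a limit of risk ratios in the trials \eqref{eq:design}. This proves sharpness.
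\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Under the hypothesis, $G+W$ has the law of $\sqrt{C_2}\,G+W'$ for an independent centered normal $W'$. Theorem~\ref{thm:risk} and homogeneity give $C_2\E f(G)^2\le C_2\E f(G+W)^2$.

For sharpness it suffices to consider $1\le\lambda<C_2$. Choose $(f,G_0,W_0)$ with a mean squared error ratio above $\lambda$. Put $G=G_0/\sqrt\lambda$, and give $W$ the covariance $\Cov(W_0)+(1-1/\lambda)\Cov(G_0)$. Then $\lambda\Cov(G)\preceq\Cov(G+W)$, while the ratio exceeds one. Proposition~\ref{prop:realize} provides a trial with these limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Put $\beta=P(T>t)$ and $\beta'=P(T<-t)$, so that $\beta+\beta'\le\alpha$. Lemma~\ref{lem:fogarty} gives $P(S>t)\le\beta$. If $v=0$, then $S\ge0$, and the result follows from $\mathcal A(\alpha)\ge\alpha$.

Otherwise rescale $f$ and $t$ so that $\|v\|=1$. Since $Q$ is unbounded in both directions, $\beta$ and $\beta'$ are positive. Take $s=t$ and let $u\downarrow2t$ in \eqref{eq:spread}. This gives $\beta'\ge\Phi(z_\beta-2t)$, and so
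\[
t\ge(z_\beta+z_{\beta'})/2\ge(z_\beta+z_{\alpha-\beta})/2 .
\]
By \eqref{eq:direction}, $P(S<-t)\le\bar\Phi(t)$. Adding the two tails proves the bound.

For sharpness, the supremum defining $\mathcal A(\alpha)$ may be restricted to $\beta\ge\alpha/2$, because its second term is symmetric in $\beta$ and $\beta'=\alpha-\beta$. For such $\beta$ we have $0<z_\beta\le z_{\beta'}$. In \eqref{eq:pair}, choose
\[
t=\frac{z_\beta+z_{\beta'}}2,\qquad b=\frac t{z_\beta},\qquad r=0,\qquad c=\frac{z_{\beta'}-z_\beta}2 .
\]
Then
\[
\{|T^*|>t\}=\{Z>z_\beta\}\cup\{Z<-z_{\beta'}\},\qquad
\{|S^*|>t\}=\{Z>z_\beta\}\cup\{Z<-t\}.
\]
These events have probabilities $\alpha$ and $\beta+\bar\Phi(t)$.

In the trials \eqref{eq:design}, let $t_m$ be the $(1-\alpha)$ quantile of the absolute unadjusted limiting error. The distribution functions of $|S^*|$ and $|T^*|$ are continuous and strictly increasing on $(0,\infty)$. Hence $t_m\to t$, and the probability that the absolute adjusted limiting error exceeds $t_m$ tends to $\beta+\bar\Phi(t)$.
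\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Put $f_h(y)=f(h+y)-f(h)$ and $S_h=f_h(G)$. The function $f_h$ is convex and vanishes at zero, so $S_h\ge k^\top G$ for some $k$. Symmetry of $G$ and Jensen's inequality give
\begin{equation}\label{eq:halves}
\E(S_h)_-^2\le\E(k^\top G)_-^2=\E(k^\top G)_+^2\le\E(S_h)_+^2\le\mathcal R_{\un}(h).
\end{equation}
This proves the bound with constant $2$.

For sharpness, take endpoints $Y_0=U_0$ and $Y_j=tX_j/\kappa_m$ for $1\le j\le m$, where $t>0$. Add $Ah/\sqrt n$ to $Y$, with $h=(0,-t,\dots,-t)$. This shifts both estimators by exactly $h/\sqrt n$. For the largest effect, the limiting errors are
\[
\max(Z,-t)\qquad\text{and}\qquad\max\Big\{Z,\;t\Big(\max_{j\le m}V_j/\kappa_m-1\Big)\Big\}.
\]
Letting $m\to\infty$ and then $t\to\infty$, their second moments tend to $1$ and $1/2$.

For the remaining bound, write $\mathcal R^*=\sup_h\mathcal R_{\un}(h)$. Choose $k^*\in K$ to maximize $\|M^\top k\|$. If the maximum is zero, then $S_h=0$ for all $h$. Otherwise rescale $f$ so that the maximum is one.

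We first show that $\mathcal R^*\ge1$. Take $h=uMM^\top k^*$ and let $u\to\infty$. Then $f_h(y)\to\max_{k\in K^*}k^\top y$, where $K^*=\{k\in K:M^\top k=M^\top k^*\}$. By Fatou's lemma and independence,
\[
\mathcal R^*\ge\E\Big(k^{*\top}G+\max_{k\in K^*}k^\top W\Big)^2\ge1 .
\]

Now fix any $h$, and let $R_h$ be the quantile function of $S_h$ on the normal scale. The map $\xi\mapsto f_h(M\xi)$ is $1$-Lipschitz, so $R_h$ is $1$-Lipschitz by Gaussian isoperimetry. Also $R_h(0)\ge0$, since $S_h\ge k^\top G$. If $R_h\ge0$ everywhere, then \eqref{eq:halves} gives $\mathcal R_{\sbw}(h)\le\mathcal R^*$.

Otherwise $R_h(-u)=0$ for some $u\ge0$, and $|R_h(x)|\le|x+u|$ for all $x$. If $u\le1/2$, then
\[
\mathcal R_{\sbw}(h)\le1+u^2\le\tfrac54\mathcal R^* .
\]
If $u>1/2$, then $\E(S_h)_-^2\le\E(Z+u)_-^2\le\mu_2(1/2)<0.21$. The last inequality in \eqref{eq:halves} now gives $\mathcal R_{\sbw}(h)\le\mathcal R^*+0.21\le\tfrac54\mathcal R^*$.
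\end{proof}

\end{document}
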